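# Online Parameter-Free Learning of a Shared Representation in the Memory of One Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online learning of a linear representation shared by $T$ tasks, each with $n$ datapoints in dimension $d\gg n$. Known methods that attain the optimal trace-norm regret on arbitrary data store a $d\times d$ or $d\times T$ matrix. We give a parameter-free method that attains this regret with memory $nd$, the size of a single dataset, both up to subpolynomial factors. It needs no stochastic model, no knowledge of the rank and no task diversity. We also determine the price of using less memory: with $S$ bits, $d\le S\le nd$, the regret grows by the factor $\sqrt{nd/S}$, again up to subpolynomial factors. The bias and the representation are frozen during each task, so the method also gives meta-learning guarantees at the multi-task rate $1/\sqrt{nT}$.

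## 1 INTRODUCTION

When each learning task comes with a handful of examples, accurate prediction requires carrying something over from one task to the next. This may be a bias vector around which the tasks cluster or, more flexibly, a set of linear features that they share. It may serve the observed tasks (multi-task learning) or future ones (meta-learning).

Denevi, Stamos and Pontil [1] showed that a bias can be learned from adversarial data, without tuning and at the cost of ordinary gradient descent. They asked whether learning a low-dimensional representation can also be made parameter-free, and whether their multi-task rate $1/\sqrt{nT}$ is attainable in meta-learning.

For representations, the main obstacle is cost. Convex methods work on all data, but they manipulate large matrices. Factorized methods are cheap, but their analysis relies on a generative model. We show that the convex guarantee is attainable at a cost almost linear in the dimension.

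**Contributions.** Let the columns of $W$ be the tasks' weight vectors and let $C$ be the sum of $xx^\top$ over all inputs. The benchmark for the total regret is
$$\mathcal R(W)=\|W\|_{\rm tr}\sqrt{\|C\|+n}.\tag{1}$$
Up to subpolynomial factors, we prove the following.

- One parameter-free method has regret $\mathcal R(W)$ for all $W$, with memory and time per datapoint $nd$. It also satisfies the low-variance bound of [1] (Thm. 5).
- With $bd$ bits of memory, $b\le n$, the best attainable multiple of $\mathcal R(W)$ is $\sqrt{n/b}$ (Thm. 6).
- A frozen bias and about $n$ frozen features transfer to new tasks, with an estimation cost of order $1/\sqrt{nT}$ (Thm. 7).

In particular, both questions of [1] have positive answers for nonnegative losses that are bounded at the origin.

**Paper Organization.** Sec. 2 and Sec. 3 contain the setting and three known tools. Sec. 4 defines the within-task algorithm and Sec. 5 explains the benchmark. Sec. 6 presents the method, Sec. 7 the trade-off between memory and regret, and Sec. 8 the statistical guarantee. We conclude in Sec. 9. The theorems are proved in full in the appendix.

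**Previous Work.** The rate (1) was obtained for batch trace-norm regularization in [2]. Online matrix methods appear in [3, 4, 5, 6], and [5] attains (1) up to a logarithm. These methods store a full matrix of accumulated gradients, or the past data. Our contribution concerns the resources needed to reach this rate.

The meta-learners of [7, 8] maintain a $d\times d$ matrix and pay $1/\sqrt T$ for estimating it. Multi-task rates can be transferred to new tasks by an improper learner [9], which does not output a representation. Factorized methods [10, 11, 12] maintain thin matrices, and are analyzed for well-specified regression with diverse tasks.

The sketches of matrix multiplicative weights in [13, 14] avoid eigendecompositions but still multiply by the accumulated matrix. Oja's algorithm does not, but its analysis on adversarial streams [15] needs a large spectral gap.

We borrow several ideas. Adding parameter-free learners comes from [19, 1]. Reading bounded wealth as a passed statistical test comes from defensive forecasting [20]. Lemma 9 is a finite-node variant of the complex interpolation argument of Sutter, Berta and Tomamichel [16]. Keeping sketches hidden until they are needed is sketch switching [17]. Nested time scales were used to save memory in the experts problem in [18].

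## 2 SETTING

Tasks $t=1,\dots,T$ arrive in sequence, each with datapoints $(x_{t,i},y_{t,i})_{i=1}^n$. Before each datapoint the learner chooses $w_{t,i}\in\mathbb R^d$. It then pays $\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)$, where $\ell_{t,i}=\ell(\cdot,y_{t,i})$. Its regret against $W=[w_1,\dots,w_T]$ is
$$\mathrm{Reg}(W)=\sum_{t,i}\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)-\ell_{t,i}(\langle x_{t,i},w_t\rangle).$$
The data are arbitrary but do not depend on the learner's random choices. We take $T$ as known. Otherwise, restarting at powers of two costs a logarithmic factor.

Let $g_{t,i}=s_{t,i}x_{t,i}$, where $s_{t,i}$ is a subgradient of $\ell_{t,i}$ at the prediction, chosen by a fixed rule. Define
$$G_t=\sum_i g_{t,i},\qquad \mathbf G=[G_1,\dots,G_T],\qquad Q_I=\sum_{t\in I}\sum_i g_{t,i}g_{t,i}^\top,\qquad Q=Q_{\{1,\dots,T\}}.$$
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ are the operator, Frobenius and trace norms.

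**Assumption 1 (Bounded Inputs and Nonnegative Lipschitz Loss).** All inputs satisfy $\|x\|\le1$. Each $\ell(\cdot,y)$ is convex, $1$-Lipschitz and nonnegative, and $\ell(0,y)\le c_0$ for a known $c_0\ge1$.

This covers the hinge and logistic losses, and the absolute loss with bounded labels. It implies $Q\preceq C$. We set $N=4c_0ndT$ and $\Lambda=\ln N$. We write $N^{o(1)}$ for a factor of size $\exp\big(O(\sqrt{\Lambda\ln(2\Lambda)})\big)$.

## 3 PRELIMINARIES

**Coin Betting.** A *bettor* with initial wealth $\epsilon_0$ receives vectors $g_1,\dots,g_K$ of norm at most one. Before seeing $g_k$ its wealth is $\epsilon_0-\sum_{j<k}\langle g_j,v_j\rangle$, and it plays
$$v_k=-\frac{\text{wealth}}{k}\sum_{j<k}g_j .$$
By induction, the wealth stays positive and is at least $\|v_k\|$.

**Proposition 1 (Bounded Wealth Gives a Small Sum).** If the final wealth is at most $\rho\epsilon_0$, then
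$$\Big\|\sum_kg_k\Big\|\le\psi(K,\rho):=1+\sqrt{K\ln(1+24K^2\rho^2)}.$$

**Proof.** By [21, Cor. 5], every $u$ satisfies
$$\sum_k\langle g_k,v_k-u\rangle\le\epsilon_0+\|u\|\sqrt{K\ln(1+24K^2\|u\|^2/\epsilon_0^2)}.$$
Take $u$ of norm $\rho\epsilon_0$, opposite to $\sum_kg_k$. ∎

**Gaussian Sketches.** The next statement follows from the singular value bounds in [22, Thm. II.13].

**Proposition 2 (Subspace Embedding).** Let $Z\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge50n+100\ln(2/\delta)$. Fix a subspace of dimension at most $n$. With probability at least $1-\delta$, all $x$ in it satisfy $\frac45\|x\|\le\|Z^\top x\|\le\frac65\|x\|$.

**Matrix Chernoff Bound.** Independent positive semidefinite $p\times p$ matrices $X_k$ with $\|X_k\|\le B$ satisfy [23, Thm. 5.1.1]
$$\mathbb E\Big\|\sum_kX_k\Big\|\le2\Big\|\sum_k\mathbb EX_k\Big\|+B\ln p.\tag{2}$$

## 4 WITHIN-TASK ALGORITHM WITH BIAS AND FEATURES

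The within-task algorithm receives a bias $\theta$ and a real matrix $F$ with $d$ rows, whose columns are the features. It adds a biased parameter-free learner to gradient descent on those features.

> **Algorithm 1: Within-Task Algorithm**
>
> **Input** $\theta$, $F$. **Initialize** $h_1=0$ and a bettor with wealth $1/T$.
>
> **For** $i=1,\dots,n$:
> 1. Get $v_i$ from the bettor and play $w_i=\theta+v_i+Fh_i$.
> 2. Compute $g_i$ and pass it to the bettor.
> 3. Set $h_{i+1}=h_i-F^\top g_i$.

Expanding $\|F^\top G_t\|^2$ shows that the linear gain of the features on task $t$ is
$$\mathrm{gain}_t(F):=-\sum_i\langle g_{t,i},Fh_i\rangle=\frac12\|F^\top G_t\|^2-\frac12\sum_i\|F^\top g_{t,i}\|^2\ \ge\ -\frac n2\|F\|_F^2.\tag{3}$$
This expression is additive over the columns of $F$. Several learners can therefore each supply some columns and collect the corresponding gain.

## 5 MOTIVATION FOR THE REPRESENTATION

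Suppose that the inputs are isotropic, $\|C\|=nT/d$, and that $W$ has rank $k$ and columns of norm $\sqrt d$. Then $\|W\|_{\rm tr}\le\sqrt{kdT}$, so
$$\frac{\mathcal R(W)}{nT}\le\sqrt{\frac kn+\frac{kd}{nT}}.\tag{4}$$
The rate for independent learning is $\sqrt{d/n}$. A bias does not improve it when the columns of $W$ average to zero.

To reach (1), it suffices to make the vectors $G_t$ look like noise.

**Proposition 3 (Regret from the Gradient Sums).** Suppose that $\sum_{t,i}\langle g_{t,i},w_{t,i}\rangle\le3$ and $\mathbf G\mathbf G^\top\preceq A$, with $A\succ0$. Write $w_t=\theta+u_t+v_t$ in any way, and let $U=[u_1,\dots,u_T]$. Then
$$\mathrm{Reg}(W)\le3+\|A^{1/2}U\|_{\rm tr}+\|\theta\|\Big\|\sum_tG_t\Big\|+\sum_t\|v_t\|\|G_t\|.$$
The second term can also be replaced by $\|\mathbf G\|\|U\|_{\rm tr}$.

**Proof.** Convexity gives $\mathrm{Reg}(W)\le3-\sum_t\langle G_t,w_t\rangle$. Apply Cauchy–Schwarz to $\theta$ and the $v_t$. For $U$, use the duality of the trace and operator norms, together with $\|A^{-1/2}\mathbf G\|\le1$. ∎

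The benchmark cannot be improved in general, even with unlimited memory. The argument is standard.

**Proposition 4 (Tightness of the Benchmark).** Let $k\mid n$, $n\mid d$ and $kd\mid nT$. For the absolute loss and any algorithm, there are data and a sign matrix $W$ of rank at most $k$ with $\mathbb E\,\mathrm{Reg}(W)\ge\mathcal R(W)/2$.

**Proof.** Let the inputs cycle through the basis vectors $e_1,\dots,e_d$, and let the labels be independent uniform signs. Any algorithm pays at least $1$ per datapoint in expectation. By Khintchine's inequality, predicting the majority label on a group of $p$ points saves at least $\sqrt{p/2}$ in expectation.

Grouping by task and by coordinate modulo $k$ saves $T\sqrt{kn/2}$. Cutting the tasks into $k$ equal runs and grouping by run and coordinate saves $\sqrt{kdnT/2}$. Both comparators have rank at most $k$. The larger saving is at least $\frac12\sqrt{knT(T+d)}$, and (4) concludes the proof. ∎

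## 6 LEARNING THE REPRESENTATION

With unlimited memory, one could take $FF^\top$ proportional to the exponential of a multiple of $\mathbf G\mathbf G^\top-4Q$, computed on the past tasks. Two things prevent us from simply sketching this matrix. First, a sketch of it cannot be updated by multiplication, because the summands do not commute. Second, once a sketch is used to predict, the later gradients depend on it. We address the first problem with complex step sizes and the second with a hierarchy of lazy learners.

Fix a depth $1\le D\le\log_2(2T)$ and let $M=\lceil T^{1/D}\rceil$. For $l=0,\dots,D$, cut the tasks into consecutive *level-$l$ blocks* of length $M^l$, the last possibly shorter. For $l\ge1$, a level-$l$ block consists of at most $M$ blocks of level $l-1$, called its *sub-blocks*. Set
$$\sigma=\frac1{100\log_2(4nT)},\qquad\mathcal B=\Big\{\frac{\sigma}{2^jn}:0\le j\le\lceil\log_2(5nT)\rceil\Big\},\qquad\Gamma=\psi(n,2nTN),$$
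$$\epsilon=\frac1{DT|\mathcal B|},\qquad\gamma=\frac{\epsilon}{(M+1)d},\qquad m=\Big\lceil50n+100\ln\frac{8N}\gamma\Big\rceil.$$
Write $\iota=\sqrt{-1}$. The Chebyshev nodes of the segment from $1$ to $\iota$ are
$$z_r=\tau_r+\iota(1-\tau_r),\qquad\tau_r=\frac12\Big(1+\cos\frac{(2r+1)\pi}{2M+2}\Big),\qquad r=0,\dots,M.$$
For a step size $\beta\in\mathcal B$, task $t$ defines the update
$$E_t(z)=e^{z\beta G_tG_t^\top}\,e^{-4z\beta g_{t,n}g_{t,n}^\top}\cdots e^{-4z\beta g_{t,1}g_{t,1}^\top}.$$
Each factor is the identity plus a matrix of rank at most one, so it can be applied to a vector in $O(d)$ operations.

> **Algorithm 2: Feature Learner for a Block and a Step Size $\beta$**
>
> **Initialize** the wealth to $\epsilon$. Draw independent $Z_1,\dots,Z_M$ as in Prop. 2, and set $Y_{j,r}=Z_j$ for all $j,r$.
>
> **For** each sub-block $j=1,2,\dots$, and each task $t$ in it:
> 1. Let $F$ concatenate $\sqrt{\gamma\beta\tau_r}\,\mathrm{Re}\,Y_{j,r}$ and $\sqrt{\gamma\beta\tau_r}\,\mathrm{Im}\,Y_{j,r}$ over all $r$.
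> 2. If the wealth is at least $\frac n2\|F\|_F^2$, *offer* $F$, and after the task add $\mathrm{gain}_t(F)$ to the wealth.
> 3. Whether or not $F$ was offered, set $Y_{j',r}\leftarrow E_t(z_r)Y_{j',r}$ for all $j'>j$ and all $r$.

> **Algorithm 3: Bias and Representation Inferred from Data**
>
> **Initialize** a *bias bettor* with wealth $1$.
>
> **For** $t=1,\dots,T$:
> 1. For each level $l\ge1$ at which a block begins, and each $\beta\in\mathcal B$, replace the copy of Alg. 2 for $(l,\beta)$ by a fresh one.
> 2. Let $F_t$ concatenate all offers. Let $\theta_t$ be the bias bettor's play divided by $\Gamma$.
> 3. Run Alg. 1 on task $t$ with $(\theta_t,F_t)$, passing the gradients to all feature learners.
> 4. Pass $G_t/\Gamma$ to the bias bettor.

Lemma 8 shows that $\|G_t\|\le\Gamma$, so the last step is legal. No choice above depends on the comparator or on the input covariance.

**Theorem 5 (Across-Tasks Regret Bound for Alg. 3).** Let Asm. 1 hold. Alg. 3 stores $O(nd\,T^{2/D}\Lambda^3)$ numbers and uses that many operations per datapoint. There is an absolute constant $c$ such that the following holds. Let $\kappa=c\Lambda^2$, let $q_l$ be the largest $\|Q_I\|$ over level-$l$ blocks $I$, and let
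$$\lambda=n\kappa^{D+1}+8\sum_{l=1}^{D-1}\kappa^{D-l}q_l.$$
With probability at least $1-1/N$, we have $\mathbf G\mathbf G^\top\preceq4Q+\lambda\,\mathrm{Id}$. On this event, for all $W$ and all decompositions $w_t=\theta+u_t+v_t$,
$$\mathrm{Reg}(W)\le3+\big\|(4Q+\lambda\,\mathrm{Id})^{1/2}U\big\|_{\rm tr}+c\Lambda\|\theta\|\sqrt{nT}+c\sqrt{n\Lambda}\sum_t\|v_t\|.\tag{5}$$
For $U=0$, the bound (5) holds surely.

**Proof Sketch.** Because the losses are nonnegative, no learner's wealth can exceed $N$. For the bettors, this bounds $\|G_t\|$ and $\|\sum_tG_t\|$. For a feature learner with a suitable $\beta$, the wealth dominates a multiple of $\|\prod_tE_t(z_r)\|_F^2$. A bound on these products at the complex nodes then bounds the top eigenvalue of $\sum_{t\in I}G_tG_t^\top-4Q_I$ on the learner's block $I$.

The step size must be small enough that features frozen for a whole sub-block remain accurate. The level below supplies the bound that makes this possible. Each level thus handles $M$ times more tasks than the previous one, using only $M$ independent sketches and losing a factor $\kappa$. The full proof is in App. A. ∎

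Since $q_l\le\|C\|$, any constant depth gives regret $3+\mathcal R(W)\,\mathrm{polylog}(N)$. From now on we use the *default depth*
$$D=\max\Big\{1,\Big\lfloor\sqrt{\ln T/\ln(2\kappa)}\Big\rfloor\Big\}.$$
Both $\kappa^D$ and $T^{1/D}$ are then $N^{o(1)}$, so
$$\mathrm{Reg}(W)\le3+N^{o(1)}\,\mathcal R(W)\qquad\text{with memory and time per datapoint }nd\,N^{o(1)}.$$
Taking $U=0$ in (5) recovers, up to logarithms, the bound that [1] obtain by updating the bias after every datapoint. Here the bias changes only between tasks.

## 7 MEMORY–REGRET TRADE-OFF

We say that an algorithm *has overhead $A$* if $\mathbb E\,\mathrm{Reg}(W)\le A(1+\mathcal R(W))$ for all data and all $W$. It *uses $S$ bits* if all it retains between consecutive tasks is a string of $S$ bits. The task index and a read-only random tape are free.

**Theorem 6 (Optimal Overhead for a Given Memory).**

(a) Under Asm. 1, for every divisor $b$ of $n$, some algorithm uses $bd\,N^{o(1)}$ bits and has overhead $N^{o(1)}\sqrt{n/b}$.

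(b) Let $n\le d/2$ and $T\ge d\ln(ed)$, and let $b\ge1$ be an integer. For the absolute loss with labels $\pm1$, every algorithm using $bd$ bits has overhead at least $\frac1{100}\sqrt{n/b}$.

**Proof Sketch.** For (a), we cut each task into pieces of length $b$ and round the state of Alg. 3. For (b), the tasks are drawn from $4b$ random sign vectors, most of whose entries the learner cannot remember. The full proof is in App. B. ∎

The memory of one dataset is therefore necessary and sufficient for the rate (1), up to $N^{o(1)}$. The lower bound puts no limit on computation.

## 8 STATISTICAL META-LEARNING SETTING

Now let the tasks $\mu_1,\dots,\mu_T$ be drawn independently from an environment, with each dataset sampled i.i.d. from its task. Let $w_\mu$ minimize the risk $R_\mu(w)=\mathbb E_{(x,y)\sim\mu}\,\ell(\langle x,w\rangle,y)$, and assume $\mathbb E\|w_\mu\|^2<\infty$. Define
$$\bar C=\mathbb E_\mu\mathbb E_{x\sim\mu}\,xx^\top,\qquad V_\theta=\mathbb E_\mu(w_\mu-\theta)(w_\mu-\theta)^\top.$$
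We run Alg. 3 and keep $(\theta_{\hat t},F_{\hat t})$ for a uniformly random index $\hat t$. This matrix has $nN^{o(1)}$ columns. On a new task $\mu$ with $n$ datapoints, we run Alg. 1 with this frozen pair and output the average iterate $\bar w$.

**Theorem 7 (Transfer Risk Bound for Alg. 3).** Under Asm. 1, for every $\theta$,
$$\mathbb E\big[R_\mu(\bar w)-R_\mu(w_\mu)\big]\le\mathrm{tr}\big(V_\theta^{1/2}\big)\left(8\sqrt{\frac{\|\bar C\|}n}+\frac{N^{o(1)}}{\sqrt{nT}}\right)+\frac{c\Lambda\|\theta\|}{\sqrt{nT}}+\frac3{nT}.$$
The first term can be replaced by $c\sqrt{\Lambda/n}\;\mathbb E\|w_\mu-\theta\|$.

The proof is in App. C. In the isotropic rank-$k$ example of Sec. 5, the bound is $8\sqrt{k/n}+N^{o(1)}\sqrt{kd/(nT)}$. The subpolynomial factor affects only the number of tasks needed, and not the number of examples per task.

## 9 CONCLUSION

A shared linear representation can be learned at almost the optimal rate in one pass, without tuning and on arbitrary data, in almost the space taken by one dataset. Substantially less space does not suffice.

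Our results are theoretical, and we have not optimized the constants. We do not know whether $N^{o(1)}$ can be made polylogarithmic in regret and memory at once. Our proof also does not cover an adversary who chooses the inputs after seeing the predictions.

# APPENDIX

App. A proves the regret bound through four lemmas. App. B proves the trade-off and App. C the transfer bound.

## A PROOF OF THM. 5

### A.1 BOUNDED WEALTH

**Lemma 8.** In every run of Alg. 3, all wealths lie in $[0,N]$ after each task. Moreover,
$$\sum_{t,i}\langle g_{t,i},w_{t,i}\rangle\le3,\qquad\max_t\|G_t\|\le\Gamma,\qquad\Big\|\sum_tG_t\Big\|\le\Gamma\,\psi(T,N).$$

**Proof.** Count all bettors and feature learners started so far, including finished ones. Their initial wealths sum to at most $1+T\cdot\frac1T+DT|\mathcal B|\epsilon=3$. By (3), task $t$ changes their total wealth by $-\sum_i\langle g_{t,i},w_{t,i}\rangle$. Convexity and nonnegativity give
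$$-\langle g_{t,i},w_{t,i}\rangle\le\ell_{t,i}(0)-\ell_{t,i}(\langle x_{t,i},w_{t,i}\rangle)\le c_0 .$$
The total wealth therefore never exceeds $3+c_0nT\le N$.

Suppose that all wealths lie in $[0,N]$ before task $t$. Then $\|\theta_t\|\le N/\Gamma\le N$. After the task, the within-task bettor has positive wealth. The feature learners have nonnegative wealth, by (3) and the rule for offering. The bias bettor's wealth, after subtracting $\langle G_t,\theta_t\rangle$, is at least $-nN$.

It follows that the within-task bettor has wealth at most $2nN$, and Prop. 1 gives $\|G_t\|\le\Gamma$. The bias bettor thus receives a vector of norm at most one, so its wealth is in fact positive. All wealths are nonnegative and sum to at most $N$, which completes the induction.

The first claimed inequality holds because the final total wealth is nonnegative. The last one is Prop. 1 applied to the bias bettor. ∎

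### A.2 ORDERED PRODUCTS WITH COMPLEX STEPS

**Lemma 9.** Let $B_1,\dots,B_K$ be real symmetric matrices and let $P(z)=e^{zB_K}\cdots e^{zB_1}$. Suppose that $\|P(z)\|\le2^M$ for $|z|\le2$, and that $\|P(z_r)\|\le R$ for $r=0,\dots,M$, where $R\ge1$. Then
$$\lambda_{\max}\Big(\sum_kB_k\Big)\le3\ln(7MR).$$

**Proof.** Fix a real unit vector $v$ and let $f(z)=v^\top P(z)v$. This function is entire with real Taylor coefficients. It satisfies $f(0)=1$ and $f'(0)=v^\top\big(\sum_kB_k\big)v$. On the imaginary axis $P(z)$ is unitary, so $|f|\le1$ there.

*From the nodes to the segment.* By Cauchy's estimate, the $j$-th Taylor coefficient of $f$ has modulus at most $2^{M-j}$. Hence the Taylor polynomial $p$ of degree $M$ satisfies $|f-p|\le1$ on the unit disk, and $|p(z_r)|\le2R$.

Parametrize the segment $[1,\iota]$ by $[-1,1]$ and expand $p$ in Chebyshev polynomials. By their discrete orthogonality at the nodes, the constant coefficient has modulus at most $2R$ and the others at most $4R$. On the segment we thus have $|f|\le(4M+2)R+1\le7MR$. By conjugation, the same bound holds on $[1,-\iota]$.

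*From the segment to the derivative.* Let $\Delta$ be the open triangle with vertices $\iota,-\iota,1$. For $z\in\Delta$, let $\omega(z)$ be the sum of the angles at $\iota$ and $-\iota$ of the triangle with vertices $\iota,-\iota,z$. The function $\omega$ is harmonic and nonnegative. Its boundary values on the two slanted sides are at least $\pi/4$.

The subharmonic function $\ln|f|-\frac4\pi\ln(7MR)\,\omega$ therefore has upper limit at most zero at every boundary point. This includes the closed vertical side, where $|f|\le1$. By the maximum principle, it is nonpositive in $\Delta$. For $0<x<1$ we have $\omega(x)=2\arctan x$, so
$$\ln|f(x)|\le\frac8\pi\ln(7MR)\,x .$$
Dividing by $x$ and letting $x\to0$ gives $f'(0)\le3\ln(7MR)$. ∎

The next lemma bounds the growth of such a product over a sub-block in terms of its value at the start.

**Lemma 10.** Let $a_1,\dots,a_K\in\mathbb R^d$ satisfy $\|\sum_ka_ka_k^\top\|\le1/(100\log_2(2K))$, and let $\varepsilon_k\in\{\pm1\}$. Starting from a complex matrix $P_0$, define $P_k=e^{z\varepsilon_ka_ka_k^\top}P_{k-1}$.

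(a) If $|z|\le2$, then $\|P_K\|\le2\|P_0\|$.

(b) If $|z|\le1$ and $\tau=\mathrm{Re}\,z\ge0$, then
$$\|P_K\|_F^2-\|P_0\|_F^2\le2\tau\sum_k(\varepsilon_k+0.1)\,\|a_k^\top P_0\|^2 .$$

**Proof.** We may discard zero vectors. We have $\|a_k\|^2\le0.01$ and
$$e^{z\varepsilon_ka_ka_k^\top}=\mathrm{Id}+\alpha_ka_ka_k^\top,\qquad\alpha_k=\frac{e^{z\varepsilon_k\|a_k\|^2}-1}{\|a_k\|^2},\qquad|\alpha_k|\le3.$$
Let $A$ have rows $a_k^\top$, let $\Xi$ have rows $a_k^\top P_{k-1}$, and let $\Xi_0=AP_0$. Let $L$ be the strictly lower triangular part of $AA^\top$. Unrolling the recursion gives
$$P_K=P_0+A^\top\mathrm{diag}(\alpha)\,\Xi,\qquad\Xi=\Xi_0+L\,\mathrm{diag}(\alpha)\,\Xi.$$

Group the entries $(k,j)$ of $L$ by the length of the smallest dyadic interval containing both indices. There are at most $\lceil\log_2K\rceil$ groups. Each consists of submatrices of $AA^\top$ on disjoint rows and columns, so it has norm at most $\|A\|^2$. Hence $\|L\|\le0.01$. In both the operator and the Frobenius norm, $\|\Xi-\Xi_0\|\le0.03\|\Xi\|$, and so
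$$\|\Xi\|\le1.031\|\Xi_0\|,\qquad\|\Xi-\Xi_0\|\le0.031\|\Xi_0\|.$$
Part (a) follows from $\|P_K\|\le(1+3.1\|A\|^2)\|P_0\|$.

For (b), the inequality $e^u-1\le u+u^2$ for $|u|\le1$ gives
$$\|P_k\|_F^2-\|P_{k-1}\|_F^2=\frac{e^{2\tau\varepsilon_k\|a_k\|^2}-1}{\|a_k\|^2}\,\|a_k^\top P_{k-1}\|^2\le2\tau(\varepsilon_k+0.02)\,\|a_k^\top P_{k-1}\|^2.$$
Sum over $k$. Replacing $P_{k-1}$ by $P_0$ in $\sum_k\varepsilon_k\|a_k^\top P_{k-1}\|^2$ changes this sum by at most
$$\|\Xi-\Xi_0\|_F\big(\|\Xi\|_F+\|\Xi_0\|_F\big)\le0.07\|\Xi_0\|_F^2 .$$
Finally, $0.02\|\Xi\|_F^2\le0.03\|\Xi_0\|_F^2$. ∎

### A.3 ONE LEVEL OF THE HIERARCHY

For a feature learner, let $P(z)$ be the product of its updates $E_t(z)$ over the completed tasks of its block, with later tasks on the left. This matrix is never stored. Throughout sub-block $j$ we have $Y_{j,r}=P(z_r)Z_j$, with $P$ evaluated at the start of that sub-block.

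Let $\mathcal E$ be the event that, for every feature learner, every sub-block $j$ and every $r$,
$$\tfrac45\|x^\top P(z_r)\|\le\|x^\top P(z_r)Z_j\|\le\tfrac65\|x^\top P(z_r)\|\tag{6}$$
whenever $x$ is a basis vector or lies in the span of the inputs of a single task of the sub-block.

The matrix $Z_j$ influences no prediction before its sub-block, so it is independent of $P$. The inputs are fixed. We can therefore condition on $P$ and apply Prop. 2 to the images of each such subspace under $\mathrm{Re}\,P(z_r)^\top$ and $\mathrm{Im}\,P(z_r)^\top$. Adding the squares of the real and imaginary parts gives (6).

There are at most $D|\mathcal B|\cdot2dT\cdot2(M+1)=4/\gamma$ such images. Each fails with probability at most $\gamma/(4N)$, so $\Pr(\mathcal E)\ge1-1/N$. The gradients inside a sub-block do depend on $Z_j$. They lie in the span of their task's inputs, however, so (6) covers them.

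Define
$$\nu_l=\max\Big\{n,\ \max_{I\text{ of level }l}\Big\|\sum_{t\in I}G_tG_t^\top+4Q_I\Big\|\Big\}.$$

**Lemma 11.** On $\mathcal E$, for every $l\ge1$ and every level-$l$ block $I$,
$$\sum_{t\in I}G_tG_t^\top\preceq4Q_I+\kappa\,\nu_{l-1}\,\mathrm{Id}.$$

**Proof.** Fix an outcome in $\mathcal E$; the rest of the argument is deterministic. Since $n\le\nu_{l-1}\le5n^2T$, some $\beta\in\mathcal B$ satisfies
$$\sigma/2<\beta\,\nu_{l-1}\le\sigma .$$
Consider the learner for $I$ with this step size. On each sub-block, Lemma 10 applies to the vectors $2\sqrt\beta\,g_{t,i}$ with sign $-1$ and $\sqrt\beta\,G_t$ with sign $+1$, because there are at most $2nT$ of them.

Let $\Phi=\sum_r\|P(z_r)\|_F^2$. We claim that, at every sub-block boundary,
$$\text{wealth}\ \ge\ \tfrac18\gamma\Phi+\tfrac78\epsilon .\tag{7}$$
Initially $\gamma\Phi=\epsilon$, so (7) holds. Suppose that it holds at the start of a sub-block $J$. With $P$ and $\Phi$ evaluated at that time, define
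$$\Sigma=\gamma\beta\sum_r\tau_r\,\mathrm{Re}\big(P(z_r)P(z_r)^*\big),\qquad X_+=\sum_{t\in J}G_t^\top\Sigma G_t,\qquad X_-=\mathrm{tr}(\Sigma Q_J).$$
Then $\Sigma\succeq0$ and $\mathrm{tr}\,\Sigma\le\gamma\beta\Phi$. Weaken the constants in (6) to $3/4$ and $5/4$. For the same vectors $x$, this gives
$$\tfrac9{16}\,x^\top\Sigma x\le\|F^\top x\|^2\le\tfrac{25}{16}\,x^\top\Sigma x.\tag{8}$$

*The learner offers $F$ on every task of $J$.* By (3) and (8), its wealth falls during $J$ by at most
$$X_-\le\nu_{l-1}\,\mathrm{tr}\,\Sigma\le\sigma\gamma\Phi .$$
By (8) for the basis vectors, the threshold for offering is
$$\tfrac n2\|F\|_F^2\le n\,\mathrm{tr}\,\Sigma\le\sigma\gamma\Phi .$$
Since $2\sigma<1/8$, the wealth stays above the threshold.

*The gain pays for the growth of $\Phi$.* By (3) and (8), the gain on $J$ is at least $\frac9{32}X_+-\frac{25}{32}X_-$. By Lemma 10(b), summed over the nodes, $\gamma\Phi/8$ increases by at most $(2.2X_+-7.2X_-)/8$. This is no larger than the gain, which proves (7).

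At the end of $I$, Lemma 8 and (7) give $\|P(z_r)\|\le\sqrt{8N/\gamma}$ for all $r$. Lemma 10(a) gives $\|P(z)\|\le2^M$ for $|z|\le2$. Lemma 9 now yields
$$\lambda_{\max}\Big(\sum_{t\in I}G_tG_t^\top-4Q_I\Big)\le\frac3\beta\ln\big(7M\sqrt{8N/\gamma}\big)\le\frac{6\,\nu_{l-1}}\sigma\ln\big(7M\sqrt{8N/\gamma}\big).$$
Both $1/\sigma$ and the logarithm are $O(\Lambda)$, so the claim holds for $c$ large enough. ∎

### A.4 COMPLETING THE PROOF

Lemma 8 gives $\nu_0\le\Gamma^2+4n\le\kappa n$ for $c$ large enough. On $\mathcal E$, Lemma 11 gives $\nu_l\le8q_l+\kappa\nu_{l-1}$. Unrolling this recursion shows that $\kappa\nu_{D-1}\le\lambda$.

The only level-$D$ block contains all the tasks, so Lemma 11 gives $\mathbf G\mathbf G^\top\preceq4Q+\lambda\,\mathrm{Id}$. The bound (5) follows from Prop. 3 and Lemma 8, since $\Gamma=O(\sqrt{n\Lambda})$ and $\psi(T,N)=O(\sqrt{T\Lambda})$. When $U=0$, the event $\mathcal E$ is not needed.

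At any time there are $D|\mathcal B|=O(\Lambda^2)$ feature learners. Each holds $M(M+1)$ matrices of size $d\times m$, where $m=O(n\Lambda)$ and $M\le2T^{1/D}$. The factors of $E_t$ are applied as the gradients arrive, so each datapoint costs $O(1)$ operations per stored entry. ∎

## B PROOF OF THM. 6

**(a)** Cut each task into $n/b$ pieces of length $b$, and treat the pieces as tasks. This changes neither $N$ nor $C$. Each column of $W$ is repeated $n/b$ times, which multiplies the trace norm by $\sqrt{n/b}$. Run Alg. 3 without the bias bettor, that is, with $\theta_t=0$. All of App. A remains valid except for the bound on $\|\sum_tG_t\|$, which we do not need.

On $\mathcal E$ we have $\|\mathbf G\|^2\le N^{o(1)}(\|C\|+b)$. Outside $\mathcal E$, Cauchy–Schwarz gives $\|\mathbf G\|^2\le b\|C\|$, and this happens with probability at most $1/N$. Prop. 3 then gives the stated overhead.

It remains to store the state in finitely many bits. Let $\eta=2^{-c'(M+\Lambda)}$, with $c'$ a large absolute constant. After each piece, round the wealth of every feature learner down to a multiple of $\eta$. At initialization and after each piece, round the real and imaginary parts of all entries of the $Y_{j,r}$ to the nearest multiple of $\eta$ in $[-1/\eta,1/\eta]$. Each number then takes $O(M+\Lambda)=N^{o(1)}$ bits.

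Discarding wealth does not affect Lemma 8. Each learner discards at most $N\eta\le7\epsilon/8$ in total. Thus (7) still holds without its last term, which is all that Lemma 11 uses. The event $\mathcal E$, defined through the exact products $P(z_r)Z_j$, keeps its probability bound.

Now consider the learner selected in Lemma 11. By Lemma 10(a), any product of consecutive updates in its block has norm at most $2^M$. The same holds for the inverse, which is the reversed product at $-z$.

By (6) for the basis vectors, the exact sketch has norm at most $2^{M+1}\sqrt d$ when it is first used. It therefore has norm at most $2^{2M+1}\sqrt d$ at all earlier times. By induction, no entry reaches the ends of the rounding interval, and the accumulated error has norm at most
$$N2^M\eta\sqrt{2dm}\le2^{-M}/20 .$$
Since $\|x^\top P(z_r)\|\ge2^{-M}\|x\|$, the rounded sketch satisfies (6) with constants $3/4$ and $5/4$. These are the constants used in (8), so Lemma 11 still holds. ∎

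**(b)** Let $k=4b$ and draw independent uniform vectors $\xi_1,\dots,\xi_k\in\{\pm1\}^d$. Each task picks a uniform index $a\in\{1,\dots,k\}$. Its inputs are independent uniform basis vectors $e_j$, with labels $\xi_a(j)$. The comparator that uses $\xi_a$ on this task has zero loss, and $\|W\|_{\rm tr}\le\sqrt{kdT}$. By (2),
$$\mathbb E\|C\|+n\le 2nT/d+\ln d+n\le4nT/d .$$
Hence $\mathbb E[1+\mathcal R(W)]\le5T\sqrt{bn}$.

Fix the random tape and a task, and let $s$ be the state before that task. The task's index $a$ is independent of $(s,\xi_1,\dots,\xi_k)$. Because the $\xi_j$ are independent, their mutual informations with $s$ sum to at most $bd$ bits. Therefore $H(\xi_a\mid s,a)\ge3d/4$.

Let $\pi$ be an independent uniform permutation of the coordinates, and set
$$H_j=H\big(\xi_a(\pi_j)\,\big|\,s,a,\pi,\xi_a(\pi_1),\dots,\xi_a(\pi_{j-1})\big).$$
These numbers are at most $1$, and by the chain rule they sum to at least $3d/4$. They are nonincreasing, by symmetry and because conditioning reduces entropy. So $H_j\ge1/2$ for $j\le d/2$.

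Generate the task's inputs by first drawing their pattern of repetitions, and then naming the distinct coordinates $\pi_1,\pi_2,\dots$ in order of appearance. Since $n\le d/2$, each input is new within the task with probability at least $1/2$. In that case its label has conditional entropy at least $1/2$ given everything available to the algorithm.

The binary entropy of $1/10$ is below $1/2$. By Fano's inequality, the sign of the prediction is then wrong with probability at least $1/10$, and such an error costs at least $1$. The expected regret is thus at least $nT/20$. Averaging the definition of overhead over the random data gives $5AT\sqrt{bn}\ge nT/20$. ∎

## C PROOF OF THM. 7

The pair $(\theta_t,F_t)$ is independent of task $t$ and of its data. Given $\mu_t$, the iterate $w_{t,i}$ is independent of $(x_{t,i},y_{t,i})$. Jensen's inequality and averaging over $\hat t$ therefore give, as in [1],
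$$\mathbb E\big[R_\mu(\bar w)-R_\mu(w_\mu)\big]\le\frac1{nT}\,\mathbb E\,\mathrm{Reg}\big([w_{\mu_1},\dots,w_{\mu_T}]\big).$$
The last claim of the theorem now follows from (5) with $U=0$.

For the main claim, let $U$ have columns $w_{\mu_t}-\theta$. Prop. 3, Lemma 8 and Cauchy–Schwarz bound the expected regret by
$$3+c\Lambda\|\theta\|\sqrt{nT}+\sqrt{\mathbb E\|U\|_{\rm tr}^2\;\mathbb E\|\mathbf G\|^2}.\tag{9}$$
The columns of $U$ lie almost surely in the range of $V_\theta$. With inverses taken on that range, $\|U\|_{\rm tr}\le\|V_\theta^{1/4}\|_F\|V_\theta^{-1/4}U\|_F$. Thus
$$\mathbb E\|U\|_{\rm tr}^2\le T\big(\mathrm{tr}\,V_\theta^{1/2}\big)^2 .$$

The matrices $\sum_ix_{t,i}x_{t,i}^\top$ are independent across tasks, with mean $n\bar C$ and norm at most $n$. Place each in a block-diagonal matrix that has one $d\times d$ slot for every level-$l$ block. Applying (2), and doing the same with a single slot, gives
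$$\mathbb E\,q_l\le2nM^l\|\bar C\|+n\Lambda,\qquad\mathbb E\|Q\|\le2nT\|\bar C\|+n\Lambda .$$
If the default depth is at least $2$, then $M\ge T^{1/D}\ge2\kappa\ge D$. Consequently,
$$\sum_{l=1}^{D-1}\kappa^{D-l}M^l\le M^D\le T\big(1+T^{-1/D}\big)^D\le eT .$$
For $D=1$ the sum is empty.

Outside $\mathcal E$ we have $\|\mathbf G\|^2\le n^2T$, which contributes at most $n$ to the expectation. Applying Thm. 5 conditionally on the data, we obtain
$$\mathbb E\|\mathbf G\|^2\le4\,\mathbb E\|Q\|+\mathbb E\lambda+n\le(8+16e)\,nT\|\bar C\|+nN^{o(1)} .$$
Since $8+16e\le64$, substituting into (9) and dividing by $nT$ proves the theorem. ∎
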